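# Matching Envelopes and Optimistic Optimization for Arbitrary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms maximize a noisy function at the rate $\tilde O(n^{-1/2})$ when it has upper and lower envelopes of the same order at its maximum, in a doubling geometry. We show that, up to logarithms, every Gaussian process has such envelopes, whatever its mean and covariance. On $K$ points, with any fixed probability below one, the location of the maximizer determines all suboptimality gaps within a factor $O(\log^2K)$. Moreover, with probability $1-\delta$, the $\varepsilon$-optimal points lie within $\varepsilon\,\mathrm{polylog}(K/\delta)$ of a feature subspace of dimension $O(\log K\log(1/\delta))$, for all $\varepsilon$ at once. The proof rests on a new inequality for a Gaussian vector conditioned on an unlikely polyhedron. We deduce a regret bound for GP-UCB under an arbitrary prior. It gives expected loss $\tilde O(n^{-1/2})$ for all kernels built from Matérn and squared exponential kernels by sums, products, and Hölder amplitudes and input maps.

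## 1 Introduction

We wish to maximize a function $f:\mathcal X\to\mathbb R$ from $n$ sequential noisy evaluations. Write $x^*$ for a maximizer and $\Delta(x)=f(x^*)-f(x)$ for the gap of $x$. An algorithm queries $x_1,\dots,x_n$, returns a point $x(n)$, and suffers the loss
$$R_n=\Delta(x(n)).$$

Valko, Carpentier and Munos (2013, Section 5.2) singled out the functions with *envelopes of the same order*. These satisfy, for a semi-metric $\ell$ and for $x$ near $x^*$,
$$c\,\ell(x^*,x)\le\Delta(x)\le\ell(x^*,x).\tag{1}$$
In a doubling space, this gives near-optimality dimension $d=0$ and loss $\tilde O(n^{-1/2})$. They also gave an oscillating function whose envelopes have different orders.

Which of the two behaviors is typical? For a single function, (1) can be arranged by taking $\ell(x^*,\cdot)=\Delta$. The question has content when $f$ is random and $\ell$ must be fixed before $f$ is drawn. Answers are known for Brownian motion and for processes with quadratic maxima.

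In this paper we answer it for all Gaussian processes, without stationarity, smoothness or nondegeneracy.

- **Matching envelopes (Theorem 1).** Every Gaussian vector on $K$ points satisfies (1) with probability $1-\delta$, for a deterministic and possibly asymmetric $\ell$, with $c=\delta/(16\log^2(4K/\delta))$.
- **Flat near-optimal sets (Theorem 2).** The gap grows linearly with the feature-space distance from a subspace of polylogarithmic dimension. The dependence on $1/\delta$ is also polylogarithmic. This is our main result, and it is what allows bounds in expectation.
- **Regret (Theorem 3).** GP-UCB pays only for refining a set that is already flat by a further polylogarithmic factor. For a large family of non-stationary kernels, the expected loss is $\tilde O(n^{-1/2})$ with noise and $O(e^{-n^a})$ without, for some $a>0$. These bounds are uniform over the mean and the domain.

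Unlike StoSOO, the algorithm we analyze is given the prior. The powers of the logarithms in Theorems 2 and 3 are large, and we have not optimized them.

## 2 Background

SOO (Munos, 2011), StoSOO (Valko et al., 2013), POO (Grill et al., 2015) and StroquOOL (Bartlett et al., 2019) have guarantees in terms of the near-optimality dimension. Munos (2011) asked for its value for Brownian motion. Grill et al. (2018) showed that it is zero up to a logarithm, using Brownian meanders. Wang et al. (2022) found the corresponding noisy rates.

For a general Gaussian prior, the standard loss bound is $\tilde O(\sqrt{I_n/n})$, where $I_n$ is the maximal information gain (Srinivas et al., 2010). For Matérn kernels, $I_n$ grows polynomially. Faster rates have come from quadratic growth at the maximum (de Freitas et al., 2012; Scarlett, 2018). Iwazaki (2025) used this growth to localize the information gain of GP-UCB, and Takeno and Iwazaki (2026) weakened his smoothness condition. The preprint arXiv:2612.11358 obtains expected regret $\tilde O(\sqrt n)$ for Matérn smoothness $\nu>2$. Theorem 3 uses the same localization, with Theorem 2 in place of quadratic growth.

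Near-maximizers of general Gaussian processes were studied by Block et al. (2024) and by Ota (2026), the closest work to ours. They control the $\varepsilon$-optimal set in the canonical metric at the second-order scale $\sqrt\varepsilon$. Regret bounds need information at the scale $\varepsilon$. We show that it is available once a few directions are removed. Table 1 compares these results.

*Table 1: Near-optimal sets and loss under Gaussian priors. The quantity $W$ is given in Definition 1.*

| prior | $\varepsilon$-optimal set | loss |
|---|---|---|
| Brownian motion | $d=0$ up to logarithms | $\tilde O(n^{-1/2})$ |
| squared exponential, Matérn $\nu>2$ | quadratic growth | $\tilde O(n^{-1/2})$ |
| arbitrary | controlled at scale $\sqrt\varepsilon$ | $\tilde O(\sqrt{I_n/n})$ |
| **arbitrary, this paper** | **flat at scale $\varepsilon$** | $\tilde O(\sqrt{W/n})$ |

Our main tool concerns a polyhedron with $K$ facets. Nazarov bounded its Gaussian surface area by $O(\sqrt{\log K})$ (see Klivans et al., 2008), and De et al. (2024) proved a related bound for dilations. These bounds are absolute, so they say little after conditioning on a polyhedron of small measure $p$. Lemma 3 is a conditional bound that loses only a power of $\log(K/p)$.

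Its proof uses the Maurey–Pisier rotation (Pisier, 1986), column selection (Deshpande et al., 2006), and conditioning on a noisy copy, an idea from stochastic localization (Eldan, 2013). The form of Theorem 2 was suggested by the switching lemma of Håstad (1986).

## 3 Algorithm

### 3.1 Assumptions

**A1 (Gaussian prior).** The function $f$ is a Gaussian process with mean $\mu$ and covariance $k(x,y)=\langle\varphi_x,\varphi_y\rangle$, where the features $\varphi_x$ lie in a Hilbert space.

**A2 (evaluations).** An evaluation returns $f(x_t)$ plus independent $\mathcal N(0,s^2)$ noise, with $0\le s\le1$. Also $\|\varphi_x\|\le1$ for all $x$.

**A3 (continuous domains).** The set $\mathcal X\subset[0,1]^D$ is compact, $\mu$ is continuous, and $\|\varphi_x-\varphi_y\|\le A\|x-y\|^\alpha$ for some $A,\alpha>0$.

Theorems 1 and 2 concern finite sets and use only A1. Assumption A3 serves only to reduce a continuous domain to a finite one, as follows.

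Given $\eta\in(0,1)$, cover $\mathcal X$ by closed grid cubes whose side is a small multiple of $\eta^{2/\alpha}$. In each cube, keep one point of $\mathcal X$ that maximizes $\mu$ there. By Dudley's entropy bound, the resulting net $\Gamma$ satisfies
$$\mathbb E\big[\max_{\mathcal X}f-\max_\Gamma f\big]\le\eta,\qquad\log|\Gamma|\le C\log(2/\eta),\tag{2}$$
where $C$ depends only on $D,A,\alpha$.

### 3.2 Optimism on a net

We use GP-UCB (Srinivas et al., 2010). Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ evaluations.

> **Parameters:** a set $\Gamma$ of $K$ points, the budget $n$, and $\delta\in(0,1/2]$. Put $\beta=2\log(2Kn/\delta)$.
>
> **For** $t=1,\dots,n$: evaluate $x_t\in\arg\max_{x\in\Gamma}\ \mu_{t-1}(x)+\sqrt\beta\,\sigma_{t-1}(x)$.
>
> **Output:** a uniformly chosen $x_t$ if $s>0$, and the best $x_t$ if $s=0$.

The envelopes and subspaces constructed below appear only in the analysis.

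## 4 Analysis

In this section $\mathcal X$ has at most $K$ points, with $K\ge2$. We write $f(x)=\mu(x)+\langle\varphi_x,g\rangle$, where $g$ has the standard Gaussian law $\gamma$ on some $\mathbb R^N$. After merging points with equal means and features, $x^*$ is almost surely unique.

Let $\Delta_{xy}(g)=f(x)-f(y)$, an affine function of $g$. The event $x^*=x$ is the polyhedron
$$P_x=\{g:\Delta_{xy}(g)\ge0\text{ for all }y\}.$$
We begin with standard consequences of log-concavity.

**Lemma 1.** *Let $P$ be convex with $\gamma(P)=p>0$. Let $g$ have the law $\gamma$ conditioned on $P$, with mean $m$ and covariance $\Sigma$. Let $V_P$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $1/4$. Then $\dim V_P\le4\log(1/p)$. Every affine function $a$ that is nonnegative on $P$ satisfies*
$$\operatorname{Var}a(g)\le a(m)^2,\qquad\mathbb P\big(a(g)>u\,a(m)\big)\le2e^{-u/2},\qquad\operatorname{dist}(\nabla a,V_P)\le2a(m).$$

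*Proof.* Let $c_i$ be the eigenvalues of $\Sigma$. The law of $g$ has relative entropy $\log(1/p)$ with respect to $\gamma$. Gaussians maximize entropy for a given covariance, so
$$\log(1/p)\ge\tfrac12\sum_i(c_i-1-\log c_i)\ge\tfrac14\dim V_P.$$

The variable $X=a(g)$ is nonnegative, and it is log-concave by Prékopa's theorem. Such variables satisfy $\mathbb EX^j\le j!\,(\mathbb EX)^j$ (Karlin et al., 1961). This gives the variance bound. It also gives $\mathbb Ee^{X/(2\mathbb EX)}\le2$, and hence the tail bound. Finally, $\operatorname{Var}X\ge\frac14\operatorname{dist}(\nabla a,V_P)^2$. ∎

The tail bound survives a union bound over all points, which gives one side of (1). The other side does not follow in this way, because a single gap can be below $t$ times its mean with probability of order $t$. We instead move $g$ toward the barycenter of $P_{x^*}$, which opens all the gaps together.

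**Theorem 1.** *Under A1, for every $\delta\in(0,1)$ there is a deterministic function $\ell:\mathcal X\times\mathcal X\to[0,\infty)$ such that, with probability at least $1-\delta$,*
$$\frac{\delta}{16\log^2(4K/\delta)}\,\ell(x^*,y)\le\Delta(y)\le\ell(x^*,y)\qquad\text{for all }y\in\mathcal X.$$

*Proof.* Put $t=\delta/(8\log 2K)$, $\kappa=t/(1-t)$ and $L=2\log(4K/\delta)$. Let $\hat x$ be the maximizer obtained when $g$ is replaced by $g/(1-t)$. For $x$ with $q_x=\mathbb P(\hat x=x)>0$, define
$$u_x=\mathbb E[g\mid\hat x=x],\qquad\ell_0(x,y)=\Delta_{xy}\big(u_x/(1-t)\big).$$
Set $\ell_0(x,\cdot)=0$ for the other $x$, and let $\ell=L\ell_0$.

Let $E$ be the event that $\Delta_{\hat xy}(g/(1-t))\le\ell(\hat x,y)$ for all $y$. Lemma 1, applied to the sets $(1-t)P_x$, gives $\mathbb P(E)\ge1-2Ke^{-L/2}=1-\delta/2$.

Consider the map
$$T(g)=g+\kappa u_{\hat x}=(1-t)\,\frac g{1-t}+t\,\frac{u_{\hat x}}{1-t}.$$
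By convexity, $T(g)\in P_{\hat x}$. Thus $T$ is a piecewise translation that is injective outside a null set. On $T(E)$ we have $t\ell_0(x^*,y)\le\Delta(y)\le L\ell_0(x^*,y)$ for all $y$, which implies the claimed inequalities.

It remains to bound the measure of $T(E)$. By a change of variables,
$$\gamma(T(E))=\mathbb E[\mathbf 1_Ee^{-Y}]\ge\mathbb P(E)-\mathbb E|Y|,\qquad Y=\kappa\langle g,u_{\hat x}\rangle+\tfrac12\kappa^2\|u_{\hat x}\|^2.$$
For a standard normal $Z$ and an event $F$ of probability $q$, Jensen's inequality applied to $e^{\lambda|Z|}$ gives
$$\mathbb E\big[|Z|\,\big|\,F\big]\le\sqrt{2\log(2/q)}.\tag{3}$$
Take $Z=\langle g,u_x\rangle/\|u_x\|$. Then both $\|u_x\|^2$ and $\mathbb E[|\langle g,u_x\rangle|\mid\hat x=x]$ are at most $2\log(2/q_x)$. Since $\sum_xq_x\log(2/q_x)\le\log2K$ and $t\le1/4$,
$$\mathbb E|Y|\le(2\kappa+\kappa^2)\log2K\le4t\log2K=\delta/2.\qquad∎$$

The factor $\delta$ cannot be removed, since two independent values are within $\delta$ of each other with probability of order $\delta$. Expected regret is sensitive to such near ties. To handle them, we will condition on a near tie and start again. This requires a version of Theorem 1 for one prescribed polyhedron of very small measure.

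The next lemma is the key step. It shows that at a typical point of a polyhedron, one direction moves away from all the nearby facets. Below, $C_0$ is a sufficiently large absolute constant, so $\Lambda$ is always large.

**Lemma 2.** *Let $b_1,\dots,b_K\in\mathbb R^N$ have norm at most $2$, let $Q=\{z:\langle b_j,z\rangle\le1\text{ for all }j\}$, and let $\Lambda\ge C_0\log2K$. Call $z\in Q$ jammed if some convex combination of the vectors*
$$\{b_j:\langle b_j,z\rangle\ge1-\Lambda^{-10}\}$$
*has norm at most $\Lambda^{-6}$. The jammed points have Gaussian measure at most $e^{-\Lambda/3}$.*

*Proof.* We discard two small sets and show that no remaining point is jammed.

*Step 1: regular points.* Let $r=\lceil10\Lambda\rceil$. Apply the Gram–Schmidt procedure to every sequence of at most $r+1$ of the $b_j$. This produces at most $(2K)^{r+1}$ unit vectors. Call $z$ *regular* if $|\langle e,z\rangle|\le\Lambda$ for each of these vectors $e$. The other points have measure at most $(2K)^{r+1}e^{-\Lambda^2/2}\le e^{-\Lambda}$.

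Let $z$ be regular, and let $\Pi$ be the projection onto a space $U$ spanned by at most $r$ of the $b_j$. Then
$$\|\Pi z\|\le\sqrt r\,\Lambda,\qquad|\langle b_j,z-\Pi z\rangle|\le\Lambda\operatorname{dist}(b_j,U)\quad\text{for all }j.\tag{4}$$

*Step 2: stable points.* For independent standard Gaussians $z$ and $\xi$, put $z_u=z\cos u+\xi\sin u$. The derivative $\dot z_u$ is standard Gaussian and independent of $z_u$. For a smooth 1-Lipschitz function $\psi$, Jensen's inequality therefore gives
$$\mathbb Ee^{\lambda(\psi(z_\theta)-\psi(z))}\le\frac1\theta\int_0^\theta\mathbb Ee^{\lambda\theta\langle\nabla\psi(z_u),\dot z_u\rangle}\,du\le e^{\lambda^2\theta^2/2}.$$
By approximation, the same bound holds for $\psi=\operatorname{dist}(\cdot,Q)$. With $\theta=\Lambda^{-5}$ we obtain
$$\mathbb P\big(z\in Q,\ \operatorname{dist}(z_\theta,Q)>\theta\sqrt\Lambda\big)\le e^{-\Lambda/2}.$$
Call $z\in Q$ *stable* if $\operatorname{dist}(z_\theta,Q)\le\theta\sqrt\Lambda$ with probability at least $9/10$ over $\xi$. The other points of $Q$ have measure at most $10e^{-\Lambda/2}$.

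*Step 3: the normals at a jammed point have low rank.* Suppose that $z$ is regular, stable and jammed. Let $\pi_j$ be the weights of the convex combination, and put
$$\bar b=\sum_j\pi_jb_j,\qquad M=\sum_j\pi_jb_jb_j^\top.$$
With probability at least $3/4$ over $\xi$,
$$\operatorname{dist}(z_\theta,Q)\le\theta\sqrt\Lambda,\qquad|\langle\bar b,\xi\rangle|\le\Lambda^{-6}\sqrt\Lambda,\qquad\max_j|\langle b_j,\xi\rangle|\le\sqrt\Lambda.$$
For such $\xi$ there is a vector $v$ with $\|v\|\le2\sqrt\Lambda$ and $z\cos\theta+(\xi-v)\sin\theta\in Q$.

Put $X_j=\langle b_j,\xi-v\rangle$. If $\pi_j>0$, then $\langle b_j,z\rangle\ge1-\theta^2$, so
$$X_j\le\frac{1-(1-\theta^2)\cos\theta}{\sin\theta}\le2\theta.$$
On the other hand, $\sum_j\pi_jX_j=\langle\bar b,\xi-v\rangle\ge-3\Lambda^{-11/2}\ge-\theta$. Hence $\sum_j\pi_j|X_j|\le5\theta$. Since $|X_j|\le5\sqrt\Lambda$,
$$(\xi-v)^\top M(\xi-v)=\sum_j\pi_jX_j^2\le\eta:=25\Lambda^{-9/2}.$$

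Let $H=M(M+\eta I)^{-1}$ and $d=\operatorname{tr}H$. We have shown that, with probability at least $3/4$,
$$\xi^\top H\xi=\min_v\Big\{\eta^{-1}(\xi-v)^\top M(\xi-v)+\|v\|^2\Big\}\le1+4\Lambda.$$
The left side has mean $d$ and variance at most $2d$. Chebyshev's inequality gives $d-2\sqrt d\le1+4\Lambda$, so $d\le5\Lambda$. Consequently $M$ has at most $2d\le r$ eigenvalues of size at least $\eta$, and the others sum to at most $2\eta d\le10\Lambda\eta$.

*Step 4: contradiction.* We use the following theorem of Deshpande et al. (2006). Every matrix has at most $r$ rows whose span approximates it, in squared Frobenius norm, within a factor $r+1$ of the best rank-$r$ approximation.

Apply it to the rows $\sqrt{\pi_j}\,b_j$. We obtain a space $U$, spanned by at most $r$ of the $b_j$, with
$$\sum_j\pi_j\operatorname{dist}(b_j,U)\le\big(10(r+1)\Lambda\eta\big)^{1/2}\le53\Lambda^{-5/4}.$$
By (4),
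$$1-\Lambda^{-10}\le\sum_j\pi_j\langle b_j,z\rangle=\langle\bar b,\Pi z\rangle+\sum_j\pi_j\langle b_j,z-\Pi z\rangle\le\sqrt r\,\Lambda^{-5}+53\Lambda^{-1/4}.$$
This is false for large $\Lambda$. The jammed points therefore have measure at most $e^{-\Lambda}+10e^{-\Lambda/2}\le e^{-\Lambda/3}$. ∎

We can now show that a Gaussian vector conditioned on a polyhedron usually keeps away from all its facets.

**Lemma 3.** *Let $a_1,\dots,a_K$ be affine functions. Suppose that $P=\{g:a_j(g)\ge0\text{ for all }j\}$ has Gaussian measure $p>0$ and Gaussian barycenter $m$. If $\Lambda\ge C_0\log(2K/p)$, then*
$$\mathbb P\big(a_j(g)\ge\Lambda^{-24}a_j(m)\text{ for all }j\ \big|\ g\in P\big)\ge\tfrac12.$$

*Proof.* Throughout, $g$ is conditioned on $P$. Constant functions may be discarded, so $a_j(m)>0$ for every $j$.

*Step 1: rescaling the thin directions.* Let $\Sigma$ and $V_P$ be as in Lemma 1. Let $B$ equal $2\Sigma^{1/2}$ on $V_P$ and the identity on $V_P^\perp$, so that $0\prec B\preceq I$. Define $z$ and $b_j$ by
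$$g=m+Bz,\qquad a_j(g)/a_j(m)=1-\langle b_j,z\rangle.$$
The vector $z$ is centered. Its covariance is at least $I/4$, with equality on $V_P$. Lemma 1 gives $\operatorname{Var}\langle b_j,z\rangle\le1$, so $\|b_j\|\le2$. Thus $z$ takes values in a polyhedron $Q$ of the kind considered in Lemma 2.

The relative entropy of $z$ with respect to $\gamma$ is
$$\mathrm{KL}=\log\frac{\det B}p+\tfrac12\mathbb E\big(\|z\|^2-\|m+Bz\|^2\big)\le\log\frac1p+\frac{\dim V_P}8\le\frac32\log\frac1p.$$
For every set $F$ we have $\mathbb P(z\in F)\log(1/\gamma(F))\le\mathrm{KL}+\log2$. By Lemma 2, $z$ is jammed with probability at most $1/10$.

*Step 2: choosing a direction from a noisy copy.* Let $\xi$ be an independent standard Gaussian and put $w=z+\Lambda^{-11}\xi$. Let $G$ be the event that $z$ is not jammed and
$$\max_j|\langle b_j,\xi\rangle|\le\sqrt\Lambda,\qquad\max_j|\langle Bb_j,g\rangle|\le\sqrt\Lambda.\tag{5}$$
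Then $\mathbb P(G)\ge9/10-2Ke^{-\Lambda/8}/p\ge3/4$.

Let $J(w)=\{j:\langle b_j,w\rangle\ge1-\Lambda^{-10}/2\}$. If $J(w)$ is nonempty, let $v$ be the point of least norm in the convex hull of $\{b_j:j\in J(w)\}$. Put $h(w)=v/\|v\|^2$ if $\|v\|>\Lambda^{-6}$, and $h(w)=0$ in all other cases. In particular $\|h\|\le\Lambda^6$.

Let $\tau=\Lambda^{-24}$. On $G$ we have $|\langle b_j,w-z\rangle|\le\Lambda^{-10}/4$ for all $j$. There are two cases.

- Every $j\in J(w)$ has $\langle b_j,z\rangle\ge1-\Lambda^{-10}$. Since $z$ is not jammed, $\|v\|>\Lambda^{-6}$. Minimality of $v$ then gives $\langle b_j,h\rangle\ge1$, so $\langle b_j,z-\tau h\rangle\le1-\tau$.
- Every $j\notin J(w)$ has $\langle b_j,z-\tau h\rangle\le1-\Lambda^{-10}/4+2\tau\Lambda^6\le1-\tau$.

Thus $z-\tau h(w)\in(1-\tau)Q$ on $G$.

*Step 3: the cost of the shift.* Since $h$ depends only on $w$, the map $(z,w)\mapsto(z-\tau h(w),w)$ is a bijection that preserves Lebesgue measure. On $Q\times\mathbb R^N$, the joint density of $(z,w)$ is proportional to
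$$\exp\big(-\tfrac12\|m+Bz\|^2-\tfrac12\Lambda^{22}\|w-z\|^2\big).$$
The vector $h$ is a nonnegative combination of the $b_j$ with total weight at most $\Lambda^{12}$. By (5), both $|\langle Bh,g\rangle|$ and $|\langle h,\xi\rangle|$ are at most $\Lambda^{25/2}$ on $G$. On $G$, the shift therefore changes the exponent by at most
$$2\tau\Lambda^{11}\Lambda^{25/2}+\tau^2\Lambda^{22}\Lambda^{12}=2\Lambda^{-1/2}+\Lambda^{-14}.$$
So it multiplies the density by at least $2/3$, and $\mathbb P(z\in(1-\tau)Q)\ge\frac23\mathbb P(G)\ge\frac12$. This is the claim. ∎

Lemma 3 can be applied again on the event that its conclusion fails. This gives our main result.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Assume A1, let $\delta\in(0,1/2]$, and put $\Lambda=C_1\log K\log(1/\delta)$. With probability at least $1-\delta$, there is a subspace $V$ with $\dim V\le\Lambda$ such that*
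$$\operatorname{dist}(\varphi_y,V)\le\Lambda^{25}\,\Delta(y)\qquad\text{for all }y\in\mathcal X.$$

*Proof.* Put $r=\lceil\log_2(2/\delta)\rceil$ and $p_0=\delta/(2rK^r)$. Choose $C_1$ so that $\Lambda\ge C_0\log(6K/p_0)$.

We build a tree of polyhedra, ignoring null sets. The nodes at depth $0$ are the $P_x$. A node of measure less than $p_0$ is discarded. For any other node $P\subset P_x$ of depth less than $r$, with barycenter $m_P$, define its *core* as
$$\{g\in P:\Delta_{xy}(g)\ge\Lambda^{-24}\Delta_{xy}(m_P)\text{ for all }y\}.$$
Split the rest of $P$ into at most $K$ children, according to the first $y$ for which the inequality fails.

Each node is obtained by confining every $\Delta_{xy}$ to an interval. It can therefore be described by at most $3K$ affine inequalities that include all the inequalities $\Delta_{xy}\ge0$. By Lemma 3, a core carries at least half of the measure of its node.

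The nodes at depth $r$ thus have total measure at most $2^{-r}\le\delta/2$. The nodes discarded before that depth have total measure at most $rK^rp_0=\delta/2$. So with probability at least $1-\delta$, the vector $g$ lies in the core of some node $P\subset P_x$ with $\gamma(P)\ge p_0$.

In that case $x^*=x$, and we take $V=V_P+\mathbb R\varphi_x$. By Lemma 1, $\dim V\le4\log(1/p_0)+1\le\Lambda$, and
$$\operatorname{dist}(\varphi_y,V)\le\operatorname{dist}(\varphi_x-\varphi_y,V_P)\le2\Delta_{xy}(m_P)\le2\Lambda^{24}\Delta(y).\qquad∎$$

An optimistic algorithm has to learn $f$ on the $\varepsilon$-optimal set to a precision slightly below $\varepsilon$. By Theorem 2, that set has few degrees of freedom at a precision slightly above $\varepsilon$. The next definition measures the cost of passing from one precision to the other.

**Definition 1.** For $S\subset\mathcal X$, let $\dim_r(S)$ be the least dimension of a subspace that is within distance $r$ of $\varphi_x$ for every $x\in S$. The *refinement dimension* of the kernel is
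$$W(r,L)=\sup\{\dim_{r/L}(S):S\subset\mathcal X,\ \dim_r(S)\le L\}.$$

It does not depend on the mean, and it can only decrease when the domain is restricted.

**Theorem 3.** *Assume A1–A2 and run GP-UCB on $\mathcal X$. Put $L=(C_2\log(Kn/\delta))^{50}$, where $C_2$ is a large absolute constant. With probability at least $1-2\delta$, all queries have $\Delta(x_t)\le2\sqrt\beta$, and for every $\varepsilon>0$,*
$$\#\{t\le n:\varepsilon<\Delta(x_t)\le2\varepsilon\}\le4\,W(L\varepsilon,L^2)\Big(1+\frac{4\beta s^2}{\varepsilon^2}\Big)\log\Big(1+\frac{4\beta n}{\varepsilon^2}\Big).$$

*Proof.* With probability at least $1-\delta$, we have $|f(x)-\mu_t(x)|\le\sqrt\beta\,\sigma_t(x)$ for all $x$ and all $t<n$. The selection rule then gives $\Delta(x_t)\le2\sqrt\beta\,\sigma_{t-1}(x_t)$. We work on this event and on that of Theorem 2.

Fix $\varepsilon$. Put $\theta=\varepsilon/(2\sqrt\beta)$ and $S=\{x:\Delta(x)\le2\varepsilon\}$. Theorem 2 gives $\dim_{L\varepsilon}(S)\le L^2$. The features of $S$ are therefore within $\varepsilon/L\le\theta/2$ of a subspace $U$ of dimension at most $W=W(L\varepsilon,L^2)$.

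Let $n_\varepsilon$ be the number of rounds being counted, and let $G$ be the Gram matrix of their features. Put $\lambda=\max(s^2,\theta^2)$. In each of these rounds, $\sigma_{t-1}(x_t)\ge\theta$. Posterior variances can only increase when we delete the other rounds and raise the noise variance to $\lambda$. Expanding the determinant by Schur complements gives
$$\log\det(I+G/\lambda)\ge n_\varepsilon\log(1+\theta^2/\lambda)\ge\frac{n_\varepsilon\theta^2}{2\lambda}.$$

Now split each feature along $U$ and $U^\perp$. This writes $G$ as a sum of two positive semidefinite matrices. The first has rank at most $W$ and trace at most $n$. The second has trace at most $n_\varepsilon\theta^2/4$. Hence
$$\log\det(I+G/\lambda)\le W\log(1+n/\lambda)+\frac{n_\varepsilon\theta^2}{4\lambda}.$$
Comparing the two bounds gives $n_\varepsilon\le4W(\lambda/\theta^2)\log(1+n/\lambda)$, which implies the claim. ∎

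## 5 The important case of gradual kernels

We call a bounded kernel *gradual* if, for some $q$,
$$W(r,L)\le\big(L\log(e+1/r)\big)^q\qquad\text{for all }r>0,\ L\ge2.$$
This condition plays the role of the doubling assumption of Valko et al. (2013). We verify it for a large family of kernels in Section 5.2.

**Corollary 1.** *Assume A1–A3 and that the kernel is gradual. For $n\ge2$, run GP-UCB on the net (2) with $\eta=n^{-1/2}$ and $\delta=n^{-2}$. Then*
$$\mathbb E\sum_{t=1}^n\Delta(x_t)\le C\sqrt n\,(\log2n)^C,\qquad\mathbb E[R_n]\le\frac{C(\log2n)^C}{\sqrt n}.$$
*The constant $C$ depends only on $D,A,\alpha,q$.*

*Proof.* By (2), we may measure gaps within the net, at an expected cost of $\eta$ per round. The quantities $\log K$, $\beta$ and $L$ are polylogarithmic in $n$. So is $W(L\varepsilon,L^2)$ for $\varepsilon\ge n^{-1/2}$.

Consider the event of Theorem 3. Rounds with gap at most $n^{-1/2}$ contribute at most $\sqrt n$. Each dyadic $\varepsilon$ between $n^{-1/2}$ and $2\sqrt\beta$ contributes $\tilde O(\varepsilon+1/\varepsilon)$. The total is $\tilde O(\sqrt n)$.

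For the complementary event, note that the selection rule always gives
$$\Delta(x_t)\le\sqrt\beta+2\max_{x\in\Gamma}|f(x)-\mu_{t-1}(x)|.$$
Hence $\mathbb E\Delta(x_t)^2=O(\beta)$. By Cauchy–Schwarz, this event contributes $O(\sqrt{\beta\delta})$ per round. The output rule then gives the bound on the loss. ∎

**Corollary 2.** *Under the same assumptions, let $s=0$. There are $a,C>0$, depending only on $D,A,\alpha,q$, such that the choice $\eta=\delta=e^{-3n^a}$ gives $\mathbb E[R_n]\le Ce^{-n^a}$.*

*Proof.* Now $\log(Kn/\delta)=O(n^a)$. Sum the bound of Theorem 3 over the $O(n^a)$ dyadic scales between $\eta$ and $2\sqrt\beta$. On its event, at most $O(n^{C'a})$ rounds have gap above $\eta$ within the net, where $C'$ depends only on $q$. For $a<1/C'$ and large $n$, some round therefore has gap at most $\eta$. As in the previous proof, $\mathbb E[R_n]\le2\eta+O(\sqrt{\beta\delta})$. ∎

### 5.1 Some intuition about gradual kernels

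The subspace in Theorem 2 accounts for smooth maxima. At a quadratic maximum, the $\varepsilon$-optimal set has radius $\sqrt\varepsilon$. Its features are nevertheless within $O(\varepsilon)$ of the span of $\varphi_{x^*}$ and its first derivatives. At a rough maximum, the subspace instead collects the few locations that compete for the optimum. The theorem covers both behaviors, and any mixture of them, without having to identify which one occurs.

What remains possible is a sudden increase in the number of degrees of freedom at one scale. The quantity $W$ detects this. If $W\le W_0\le n$ at all scales, summing Theorem 3 as above gives loss $\tilde O(\sqrt{W_0/n})$.

The power of $W_0$ is optimal. Fix $a\in(0,1)$ and $c>0$ with $\sqrt a+\sqrt c<1$. Take $s=1$ and $K$ independent values of variance $\varepsilon^2=c/n_0$, so that $W\le K$. Let $n=n_0\lfloor K^a\rfloor$.

Give the learner the first $n_0$ evaluations of every point in advance. Reveal a value exactly when that point is evaluated more often, or is returned. The posterior means from the advance evaluations have variance at most $c\varepsilon^2$. The residuals are independent with variance at most $\varepsilon^2$, and at most $K^a+1$ of them are revealed. Every algorithm therefore has
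$$\mathbb Ef(x(n))\le\varepsilon\sqrt{2c\log K}+\varepsilon\sqrt{2\log(K^a+1)}.$$
Since $\mathbb Ef(x^*)\sim\varepsilon\sqrt{2\log K}$, the loss is $\Omega(\sqrt{K^a/n})$ for large $K$.

### 5.2 Examples

**Proposition 1.** *Every kernel of the form*
$$k(x,y)=\sum_{i=1}^Ia_i(x)a_i(y)\prod_{j=1}^{J_i}k_{ij}\big(\psi_{ij}(x),\psi_{ij}(y)\big)$$
*is gradual. Here the $a_i$ are bounded functions, the $\psi_{ij}$ are bounded maps into Euclidean spaces, and each $k_{ij}$ is squared exponential or Matérn of any order $\nu>0$.*

*Proof.* Constant factors can be absorbed by increasing $q$. We may therefore assume that features and amplitudes are bounded by $1$. Throughout, $S$ is a set with $\dim_r(S)\le L$.

*Squared exponential kernels.* On a bounded subset of $\mathbb R^m$, truncating the series of $e^{\langle x,y\rangle}$ gives $\dim_{r/L}(S)\le C\log^m(e+L/r)$.

*Matérn kernels.* The reproducing kernel Hilbert space is the Sobolev space $H^{\nu+m/2}(\mathbb R^m)$. In it, a smooth bump of height $1$ and radius $\rho\le1$ has norm at most $C\rho^{-\nu}$.

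Suppose that $S$ contains $\lfloor L\rfloor+1$ points $y_i$ that are $\rho$-separated. Their projections onto the approximating subspace are linearly dependent. So $\|\sum_ic_i\varphi_{y_i}\|\le(L+1)r$ for some coefficients with $\max_i|c_i|=1$. Pairing with a bump at a point where $|c_i|=1$ gives $1\le C\rho^{-\nu}(L+1)r$. As the domain is bounded, $S$ is therefore covered by $CL$ balls of radius $\min(1,(CLr)^{1/\nu})$.

The Sobolev space embeds in the Hölder–Zygmund space of order $\nu$. On a cube of side $\rho'\le1$, polynomial interpolation at a bounded number of nodes thus has error at most $C\rho'^\nu$ for all functions of unit norm. By duality, the features of the cube are within $C\rho'^\nu$ of the span of the features of the nodes. Taking $\rho'$ to be a small multiple of $\min(1,(r/L)^{1/\nu})$ gives $\dim_{r/L}(S)\le CL^{1+2m/\nu}$.

*Input maps.* For the kernel $k(\psi(x),\psi(y))$, the quantity $\dim_r(S)$ equals $\dim_r(\psi(S))$ computed for $k$.

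*Products.* Let $k_1,k_2$ be gradual and continuous on a compact set, with positive diagonals. Their product has features $\varphi^1_x\otimes\varphi^2_x$. Split the set into finitely many pieces, on each of which $\langle\varphi^i_x,e_i\rangle\ge c>0$ for some unit vectors $e_1,e_2$.

On one piece, contraction with $e_2$ shows that $\dim_{r/c}(S)\le L$ for $k_1$, and the same argument applies to $k_2$. Refine both approximations to precision $r/(2L)$ and take the tensor product of the subspaces. This approximates the product features within $r/L$. By induction, products of the base kernels on products of compact cubes are gradual. We then apply the input map $(\psi_{i1},\dots,\psi_{iJ_i})$.

*Amplitudes.* The features are $a(x)\varphi_x$. Points with $|a(x)|\le r/L$ are within $r/L$ of the origin. The other points fall into $O(\log(e+L/r))$ classes of the form $2^{-j-1}<|a(x)|\le2^{-j}$. On such a class, the original features have $\dim_{2^{j+1}r}\le L$. Refine them to precision $2^jr/L$ and add the resulting subspaces.

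*Sums.* The features are $\varphi^1_x\oplus\varphi^2_x$. Projecting gives $\dim_r(S)\le L$ for each summand. Refine each to precision $r/(2L)$ and take the direct sum. ∎

When the amplitudes and input maps are Hölder, the kernel condition in A3 holds as well. After normalizing the variance, Corollaries 1 and 2 therefore apply to additive, tensor-product, periodic, spectral-mixture and change-point kernels. They also apply to deep kernels with a fixed Lipschitz network. The maximum may lie on the boundary of the domain, or the domain may be a fractal.

**The envelope of a stationary process.** For stationary priors, the function $\ell$ of Theorem 1 can be identified. Let $f$ be centered and stationary on a discrete torus with $K$ points, and suppose that its features are distinct. Write $k(x,y)=\sum_\omega w_\omega\cos\langle\omega,x-y\rangle$ with $w_\omega\ge0$. Define
$$\ell_2(u)=\sqrt{\operatorname{Var}\big(f(u)-2f(0)+f(-u)\big)},\qquad b=\sqrt{2\log2K}.$$
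Since $P_0$ is a cone, the function $\ell_0$ from the proof of Theorem 1 satisfies $(1-t)\ell_0(0,u)=\mathbb E[\Delta(u)\mid x^*=0]$. We claim that
$$\frac{\ell_2(u)}{9b}\le\mathbb E[\Delta(u)\mid x^*=0]\le b\,\ell_2(u).$$

Let $u\ne0$ and $v=2\varphi_0-\varphi_u-\varphi_{-u}$, so that $\|v\|=\ell_2(u)$. Since $\gamma(P_0)=1/K$, the barycenter $m$ of $P_0$ has norm at most $b$ by (3). The upper bound follows from $\Delta(u)\le\Delta(u)+\Delta(-u)=\langle v,g\rangle$ on $P_0$.

For the lower bound, observe that for every $y$,
$$\langle\varphi_0-\varphi_y,v\rangle=2\sum_\omega w_\omega(1-\cos\langle\omega,y\rangle)(1-\cos\langle\omega,u\rangle)\ge0.$$
At $y=u$ this equals $\|v\|^2/2$. With $h=v/(b\|v\|)$, the set $P_0+h$ is therefore contained in $P_0$, and $\Delta(u)\ge\ell_2(u)/(2b)$ on it. By Jensen's inequality,
$$\gamma(P_0+h)\ge\gamma(P_0)\,e^{-\langle m,h\rangle-\|h\|^2/2}\ge e^{-3/2}\gamma(P_0).$$
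This proves the claim. Whatever its spectrum, a stationary process thus satisfies (1), up to logarithms, with the semi-metric $\ell_2(x-y)$.

## 6 Conclusion

Up to logarithms, every Gaussian process has envelopes of the same order at its maximum, and its near-optimal sets are flat with overwhelming probability. Under a known Gaussian prior, optimism can fall polynomially short of the rate $n^{-1/2}$ only if the kernel fails to be gradual. It remains open to find the correct power of the logarithm in Lemma 3, and to attain these rates for all gradual kernels when the prior is unknown.
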